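\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RD}{R_{\mathrm{DSC}}}
\newcommand{\RB}{R_{\mathrm{BA}}}

\begin{document}

\title{The Broadcast Advantage Is Unbounded:\\ Quadratic Gaussian Source Coding with Many Encoders and Vector Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless sensors overhear what their neighbors send to the base station. We show that for jointly Gaussian sources under quadratic distortion, overhearing can reduce the minimum sum-rate by an arbitrarily large factor. For each fixed distortion $d\in(0,1)$ we construct networks of $L\to\infty$ encoders, some with vector observations, whose base station estimates linear functions of the data. With overhearing, any rate above $\frac12\log(2/d)$ per encoder suffices. Without it, the optimal average rate over all codes is $(\frac{1-d}{4}+o(1))\log\log L$. In a related network, overhearing saves a factor of order $\log L$ in peak rate, and a polynomial factor in energy over orthogonal digital links. For a family with many scalar encoders we prove a sum-rate saving by a constant factor greater than one. Both sum-rate separations extend to problems with helpers in which the base station only reproduces observed sources. The converse mixes two independent runs of a code and follows the decoder along a reversible random walk.
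\end{abstract}

\section{Introduction}
\label{sec1}

A battery-powered camera or sensor spends much of its energy on the radio, so the rate at which a network reports to its base station (BS) limits its lifetime. Distributed source coding lowers this rate by exploiting the correlation between nodes, under the assumption that each node encodes in isolation. Radio nodes are not isolated. A message strong enough to reach a distant BS also reaches the sender's neighbors, who can take it into account when their turn comes.

Chen, Barrenetxea and Vetterli~\cite{CBV} call this the \emph{broadcast advantage}. They proposed a scheme in which two Gaussian encoders speak alternately, and proved that each of its three stages attains the optimal sum-rate of isolated encoders~\cite{WTV}. They reported the same equality for three encoders in a symmetric case, and left larger networks and the energy saving for further study. In these cases the scheme matches the sum-rate of distributed coding but does not improve on it. This raises a basic question: \emph{how much rate can overhearing save in a quadratic Gaussian problem?}

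There is reason to expect little. Conditioning on the output of a Gaussian test channel shifts the mean of a source and changes its covariance in a way known in advance, and binning compensates for an unknown shift. A saving is also hard to certify. It is not enough to beat the Berger--Tung scheme, since lattice codes can do so without overhearing~\cite{KP,TVW}. One needs a lower bound that holds for every code with isolated encoders and fails once they listen.

This paper gives such a bound and derives four results from it. In each, the distortion $d\in(0,1)$ is fixed and the number $L$ of encoders grows.
\begin{enumerate}
\item In a \emph{grid} network with vector observations and linear targets, overhearing divides the minimum sum-rate by $\Theta(\log\log L)$. The sum-rate without overhearing is determined to first order (Theorem~\ref{thm:grid}).
\item In a \emph{star} network with one vector encoder and a linear target, overhearing lowers the peak rate from $(\frac{1-d}{2}+o(1))\log L$ to a constant. In the energy model of~\cite{CBV}, it lowers the total energy from $L^{2-d+o(1)}$ to $O(L)$ (Theorem~\ref{thm:star}).
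\item In a \emph{ladder} network with only scalar observations and a linear target, overhearing saves a constant fraction of the sum-rate (Theorem~\ref{thm:ladder}). We do not prove an unbounded factor for scalar observations.
\item After more encoders are added, both sum-rate separations hold when the BS only reproduces observed sources, with the remaining encoders acting as helpers (Theorem~\ref{thm:direct}).
\end{enumerate}
In all four, each encoder speaks only once.

Sec.~\ref{sec2} discusses earlier work. Sec.~\ref{sec3} describes the networks and the coding procedure and proves the main theorem. Sec.~\ref{sec4} treats scalar observations and the reproduction of observed sources.

\section{Related work}
\label{sec2}

\subsection{Multiterminal source coding}

For isolated encoders the standard scheme is that of Berger and Tung~\cite{Berger}, which extends Wyner--Ziv coding~\cite{WZ}. Building on Oohama~\cite{Oohama}, Wagner, Tavildar and Viswanath~\cite{WTV} proved it optimal for reproducing two scalar Gaussian sources. Courtade~\cite{Courtade} gave a short proof through a strengthened entropy power inequality. Outer bounds for more encoders and for vector sources appear in~\cite{WCW,WC}. When the BS wants a linear function of the sources, structured codes can outperform Gaussian quantization and binning~\cite{KP,TVW,Wagner}. Our lower bounds cover all codes of all block lengths, including these.

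\subsection{Interactive coding}

Kaspi and Berger~\cite{KB} introduced partially separated encoders, and Rey Vega, Piantanida and Hero~\cite{RPH} studied several rounds of cooperation. Prabhakaran, Ramchandran and Tse~\cite{PRT} found that interaction between sensors does not lower the sum-rate of the scalar quadratic Gaussian CEO problem. Similarly, for estimating a dense Gaussian mean with bounded coordinates, one round is optimal up to a constant factor~\cite{BGMNW}. Large gains from interaction are known for discrete sources~\cite{MI} and for estimation under sparsity constraints~\cite{ACST}. We know of no earlier proof of an unbounded sum-rate gain for jointly Gaussian sources with linear targets and quadratic distortion.

Our coding procedure is not new. It is the recompression strategy of Cuff, Su and El Gamal~\cite{CSE}, applied with many senders. Our contributions are the converse and the networks to which it applies. The converse borrows three tools: conditionally independent copies, as in~\cite{ZY}; orthogonal expansion in resampled coordinates, as in~\cite{ES}; and the Markov type inequality for Hilbert space~\cite{Ball}. The task of a single vector encoder below resembles the one-way gap Hamming problem~\cite{JKS}, but no result on that problem is used.

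\section{Two-stage coding on a grid}
\label{sec3}

\subsection{Setup and notations}
\label{sec3.1}

Logarithms are natural and $[k]=\{1,\dots,k\}$. For random vectors we write $\langle U,V\rangle=\E[U^{\mathsf T}V]$ and $\|U\|^2=\langle U,U\rangle$.

A \emph{problem} has $L$ encoders that observe jointly Gaussian zero-mean vectors, i.i.d.\ over time. It also has finitely many \emph{targets} $S_j$, each a linear function of the observations with unit variance, and a distortion $d\in(0,1)$. We use the same letter for a variable and for a block of $n$ of its samples. In a code of block length $n$, encoder $i$ sends one message with at most $e^{nR_i}$ possible values. From all the messages, the BS must form estimates with $\|S_j-\hat S_j\|^2\le nd$ for every $j$.
\begin{itemize}
\item In a \emph{distributed code}, each message is a function of the sender's own block.
\item In a \emph{broadcast code}, the encoders speak in a fixed order, and a message may also depend on the earlier messages. As in~\cite{CBV}, these are overheard without error.
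\end{itemize}
Let $\RD$ and $\RB$ be the infima of $\sum_iR_i$ over distributed and broadcast codes, respectively. Allowing encoders to speak several times could only decrease $\RB$.

We use two networks, indexed by an integer $k\ge2$.

\emph{The star.} Let $A_1,\dots,A_k\sim\cN(0,k)$ and $N_1,\dots,N_k\sim\cN(0,1)$ be independent. Encoder $l\in[k]$, a \emph{leaf}, observes $A_l$. Encoder $0$, the \emph{hub}, observes $X=(X_1,\dots,X_k)$, where $X_l=A_l+N_l$. The only target is
\begin{equation*}
S=\frac1{\sqrt k}\sum_{l=1}^k(X_l-A_l)=\frac1{\sqrt k}\sum_{l=1}^kN_l .
\end{equation*}

\emph{The grid.} The set $[k]^k$ has $p=k^k$ points. It also has $p$ axis-parallel lines, $k^{k-1}$ in each of the $k$ directions. There is one encoder for each point and one for each line, so $L=2p$. The encoder of point $u$ observes $A_u\sim\cN(0,k)$. The encoder of line $\lambda$ observes the $k$ variables
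\begin{equation*}
X_{\lambda,u}=A_u+N_{\lambda,u},\qquad u\in\lambda,
\end{equation*}
where $N_{\lambda,u}\sim\cN(0,1)$. All the $A_u$ and $N_{\lambda,u}$ are independent. The targets are $S_\lambda=k^{-1/2}\sum_{u\in\lambda}N_{\lambda,u}$. Thus each line is the hub of a star, and each point is a leaf of $k$ stars.

Two standard facts will be used. First, if $G\sim\cN(0,v\mathbf I_n)$, then for any $U$,
\begin{equation}
\|\E[G|U]\|^2\le 2v\,I(G;U).
\label{eq:T}
\end{equation}
Indeed, the Gaussian maximum entropy bound gives $I(G;U)\ge-\frac n2\log(1-\|\E[G|U]\|^2/(nv))$. Second, let $(G,G')$ consist of $n$ i.i.d.\ jointly Gaussian pairs with correlation coefficient $\rho$. If $U\to G\to G'$ is a Markov chain, then
\begin{equation}
I(U;G')\le\rho^2 I(U;G).
\label{eq:SDPI}
\end{equation}
This strong data processing inequality follows from the entropy power bound $e^{-2I(U;G')/n}\ge1-\rho^2+\rho^2e^{-2I(U;G)/n}$ of~\cite{Oohama} and convexity of the exponential.

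\subsection{Coding procedure}
\label{sec3.2}

We describe a broadcast code for the star. Fix $d_1,d_2>0$ with $d_1+d_2=d$.

\subsubsection{First stage}
Leaf $l$ sends a Wyner--Ziv message $M_l$, designed for the side information at the hub. The conditional variance of $A_l$ given $X$ is at most $1$. By the Gaussian Wyner--Ziv theorem~\cite{WZ,EK}, any rate above $\frac12\log(1/d_1)$ gives, for large $n$,
\begin{equation*}
\|A_l-\E[A_l|X,M_l]\|^2\le nd_1 .
\end{equation*}
Given $X$, these $k$ errors are independent and centered. Hence $\tilde S=\E[S|X,M_1,\dots,M_k]$ satisfies $\|S-\tilde S\|^2\le nd_1$ and $\|\tilde S\|^2\le n$.

\subsubsection{Second stage}
The hub overhears the leaves and computes $\tilde S$. Repeating the first stage on many blocks gives it an i.i.d.\ sequence of such vectors. Under a power constraint the white Gaussian source has the largest rate-distortion function. So the hub can describe this sequence with distortion $d_2$ at any rate above $\frac12\log(1/d_2)$. The quantization error is a function of the hub's data and the overheard messages, so it is orthogonal to $S-\tilde S$. The total distortion is at most $d_1+d_2=d$.

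\subsubsection{Comments on coding}
The procedure needs only that the $A_l$ are independent given $X$, that their conditional variances are at most $1$, and that $S$ equals $\pm k^{-1/2}\sum_lA_l$ plus a function of $X$.

In the grid, the pair $(A_u,X_{\lambda,u})$ has the same law for all lines $\lambda$ through $u$. One Wyner--Ziv message from $u$ therefore serves all $k$ of them. With $d_1=d_2=d/2$, every encoder of the star or the grid can use any rate above
\begin{equation}
\tfrac12\log(2/d).
\label{eq:ach}
\end{equation}
For $d=1/2$ this is one bit per sample, whatever the size of the network.

\subsection{Sum-rate with and without overhearing}
\label{sec3.3}

\begin{theorem}
\label{thm:grid}
Fix $d\in(0,1)$. For the grid with $L=2p=2k^k$ encoders,
\begin{equation}
\frac p2\log\frac1d\ \le\ \RB\ \le\ p\log\frac2d ,
\label{eq:gridBA}
\end{equation}
while, as $k\to\infty$,
\begin{equation}
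\RD=\frac{1-d}{2}\,p\log k+O\big(p\sqrt{\log k}\big).
\label{eq:gridDSC}
\end{equation}
In particular $\RD/\RB=\Theta(\log\log L)$. The implied constants depend only on $d$.
\end{theorem}

The idea of the lower bound is as follows. A hub that does not listen must send a message that works whatever the leaves say. We can therefore run the leaves twice against one hub message and decode every mixture of the two runs. Comparing the outputs estimates, from messages alone, how far each $A_l$ moved between the runs. If the hub's rate is small, these estimates can be added along a random walk of nearly $k$ steps. The message of a leaf must then resolve unit displacements over a range of nearly $\sqrt k$, which takes a rate of order $\log k$.

The proof uses three lemmas. For an integer $s\ge1$ put
\begin{equation*}
c_s=\sum_{i=1}^s\frac1{i+1}\ \ge\ \log\frac{s+2}{2}.
\end{equation*}

\subsubsection{A random walk inequality}

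\begin{lemma}
\label{lem:walk}
Let $Q^\pm=(A^\pm,m^\pm)$, where $A^\pm\in\R^n$ and $m^\pm$ take finitely many values. Let $C$ take finitely many values. Suppose that $(C,Q^+,Q^-)$ and $(C,Q^-,Q^+)$ have the same law, and that $A^+-A^-\sim\cN(0,2v\mathbf I_n)$ with $0<v\le1$. Put
\begin{equation*}
J=I(m^+;Q^-|C),\qquad K=I(A^+-A^-;C,Q^+).
\end{equation*}
Let $b^\pm=b(C,m^\pm)$ for some $\R^n$-valued function $b$. If $K<\infty$, then for every $s\ge1$,
\begin{equation*}
\sqrt{c_s}\,\big|\langle b^+-b^-,A^+-A^-\rangle\big|
\le 2\|b^+-b^-\|\big(\sqrt{J+sK}+\sqrt{sK}\big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Given $C$, let $Q_0,Q_1,\dots$ be the stationary Markov chain in which each $(C,Q_i,Q_{i+1})$ has the law of $(C,Q^+,Q^-)$. It is reversible by the symmetry assumption. Within this proof write $Q_i=(A_i,m_i)$, $b_i=b(C,m_i)$ and $W_i=A_i-A_{i+1}$. Let
\begin{equation*}
\beta=\|b^+-b^-\|,\qquad D=\langle b^+-b^-,A^+-A^-\rangle .
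\end{equation*}

For each value of $C$, the transition operator $P$ is a self-adjoint contraction on $L^2$. The conditional mean square of $b_0-b_j$ is twice the quadratic form of $1-P^j$ at $b$. Since $1-x^j\le j(1-x)$ on $[-1,1]$, the spectral theorem gives the Markov type inequality
\begin{equation}
\|b_0-b_j\|\le\beta\sqrt j .
\label{eq:type}
\end{equation}

Next we bound how well the step $W_i$ can be predicted. The Markov property and \eqref{eq:T} give
\begin{equation}
\|\E[W_i|C,Q_0,\dots,Q_i]\|=\|\E[W_i|C,Q_i]\|\le2\sqrt K .
\label{eq:fwd}
\end{equation}
For $i\ge1$ let $J_i=I(m_0;Q_i|C,Q_{i+1})$. By the Markov property, $J_i=I(m_0;Q_i|C)-I(m_0;Q_{i+1}|C)$, so $\sum_{i=1}^sJ_i\le J$. By symmetry $I(W_i;C,Q_{i+1})=K$. Hence $I(W_i;C,Q_{i+1},m_0)\le K+J_i$, and \eqref{eq:T} gives
\begin{equation}
\|\E[W_i|C,Q_{i+1},m_0]\|\le2\sqrt{K+J_i}.
\label{eq:bwd}
\end{equation}

By stationarity,
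\begin{equation*}
D=\langle b_i-b_{i+1},W_i\rangle=\langle b_0-b_{i+1},W_i\rangle-\langle b_0-b_i,W_i\rangle .
\end{equation*}
Here $b_0-b_{i+1}$ is a function of $(C,Q_{i+1},m_0)$, and $b_0-b_i$ is a function of $(C,Q_0,\dots,Q_i)$. So \eqref{eq:type}--\eqref{eq:bwd} and the Cauchy--Schwarz inequality give
\begin{equation*}
\frac{|D|}{\sqrt{i+1}}\le2\beta\big(\sqrt{K+J_i}+\sqrt K\big).
\end{equation*}
Take the Euclidean norm over $i=1,\dots,s$ and apply the triangle inequality.
\end{IEEEproof}

\subsubsection{Mixing two runs of a code}

We state the next lemma in a setting that also covers Sec.~\ref{sec4}. A hub observes $X$, and leaf $l\in[k]$ observes $Z_l=(A_l,\Omega_l)$ with $A_l\in\R^n$. We assume the following.
\begin{itemize}
\item The vectors $A_l-\E[A_l|X]$ are independent of each other and of $X$, with law $\cN(0,v\mathbf I_n)$ for some $0<v\le1$.
\item The auxiliary variables $\Omega_l$ are independent of each other and of $(X,A_1,\dots,A_k)$.
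\end{itemize}
The message $M_0$ is a function of $X$, and $M_l$ is a function of $Z_l$. The BS may also receive a finite-valued hint $T$, produced from all the observations by any channel satisfying
\begin{equation}
I(T;\text{all observations})\le n4^{-k}.
\label{eq:hint}
\end{equation}
We call a distributed code with such a hint \emph{assisted}. The hint is needed only for Theorem~\ref{thm:direct}, and a constant $T$ gives an ordinary distributed code. Put
\begin{equation*}
S^\circ=\frac1{\sqrt k}\sum_{l=1}^k\big(A_l-\E[A_l|X]\big).
\end{equation*}

Given $X$, draw two copies $Z_l^\pm=(A_l^\pm,\Omega_l^\pm)$ of each $Z_l$, with all $2k$ copies conditionally independent. Let $M_l^\pm$ be the resulting messages, and let
\begin{equation*}
C_l=\big(M_0,(M_j^+,M_j^-)_{j\in[k]\setminus\{l\}}\big).
\end{equation*}

\begin{lemma}
\label{lem:mix}
For an assisted code, let $J$ and $K$ be numbers with
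\begin{align}
J&\ge\frac n4+\sum_{l=1}^kI(M_l;X),\label{eq:J}\\
K&\ge\frac n4+\sum_{l=1}^k\Big[I(A_l^+-A_l^-;A_l^+)+I(A_l^-;C_l|A_l^+)\Big].\label{eq:K}
\end{align}
Then for every $\R^n$-valued function $F$ of $(M_0,\dots,M_k,T)$ and every $s\ge1$,
\begin{equation*}
\sqrt{kc_s/2}\;|\langle F,S^\circ\rangle|\le\|F\|\big(\sqrt{J+sK}+\sqrt{sK}\big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $\Theta$ consist of $X$ and all the copies. For $\tau\in\{+,-\}^k$ let $Z^\tau=(Z_l^{\tau_l})_{l\in[k]}$. Draw $T^\tau$ from the hint channel with input $(X,Z^\tau)$, independently for different $\tau$ given $\Theta$. Define
\begin{equation*}
F^\tau=F(M_0,M_1^{\tau_1},\dots,M_k^{\tau_k},T^\tau).
\end{equation*}
For every $\tau$, the triple $(X,Z^\tau,F^\tau)$ has the same law as in a single run of the code. \emph{This is the step that uses the isolation of the encoders}: the one message $M_0$ is valid for all $2^k$ mixtures.

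Set $b_l^\pm=2^{1-k}\sum_{\tau:\,\tau_l=\pm}F^\tau$. Then $(b_l^+-b_l^-)/2$ is the Fourier coefficient of the function $\tau\mapsto(F^\tau-F^{-\tau})/2$ at the character $\tau_l$. Given $X$, the vectors $F^\tau$ and $F^{-\tau}$ are i.i.d., so $\|F^\tau-F^{-\tau}\|^2\le2\|F\|^2$. Bessel's inequality on the cube gives
\begin{equation}
\sum_l\|b_l^+-b_l^-\|^2\le2^{-k}\sum_\tau\|F^\tau-F^{-\tau}\|^2\le2\|F\|^2 .
\label{eq:bessel}
\end{equation}
We have $\langle b_l^\pm,A_l^\pm\rangle=\langle F,A_l\rangle$. Since $b_l^\pm$ and $A_l^\mp$ are independent given $X$, we also have $\langle b_l^\pm,A_l^\mp\rangle=\langle F,\E[A_l|X]\rangle$. Therefore
\begin{equation}
\sum_l\langle b_l^+-b_l^-,A_l^+-A_l^-\rangle=2\sqrt k\,\langle F,S^\circ\rangle .
\label{eq:corr}
\end{equation}

Fix $l$. Let $T_l^\pm$ be the list of the $T^\tau$ with $\tau_l=\pm$, indexed by the other $k-1$ signs. Put $m_l^\pm=(M_l^\pm,T_l^\pm)$ and $Q_l^\pm=(A_l^\pm,m_l^\pm)$. Exchanging $Q_l^+$ and $Q_l^-$ preserves their joint law with $C_l$. Also, $b_l^+$ and $b_l^-$ are the same function of $(C_l,m_l^+)$ and $(C_l,m_l^-)$, respectively. So Lemma~\ref{lem:walk} applies. Call its two information quantities $J^{(l)}$ and $K^{(l)}$.

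The hints are independent given $\Theta$. Hence \eqref{eq:hint} gives
\begin{equation}
I(T_l^+;\Theta,T_l^-)=I(T_l^+;\Theta)\le2^{k-1}n4^{-k}\le\frac n{4k}.
\label{eq:hints}
\end{equation}
Since $M_l^+\to X\to(C_l,Q_l^-)$ is a Markov chain, \eqref{eq:hints} yields
\begin{equation*}
J^{(l)}=I(M_l^+;Q_l^-|C_l)+I(T_l^+;Q_l^-|C_l,M_l^+)\le I(M_l;X)+\frac n{4k}.
\end{equation*}
The chain rule gives
\begin{align*}
K^{(l)}={}&I(A_l^+-A_l^-;A_l^+)+I(A_l^-;C_l|A_l^+)\\
&+I(A_l^-;M_l^+|C_l,A_l^+)+I(A_l^-;T_l^+|C_l,A_l^+,M_l^+).
\end{align*}
The third term is zero, because $\Omega_l^+$ is independent of $(A_l^+,A_l^-,C_l)$. The fourth is at most $n/(4k)$ by \eqref{eq:hints}. Thus $\sum_lJ^{(l)}\le J$ and $\sum_lK^{(l)}\le K$.

Sum the inequality of Lemma~\ref{lem:walk} over $l$. By \eqref{eq:corr}, the Cauchy--Schwarz inequality and \eqref{eq:bessel},
\begin{equation*}
2\sqrt{kc_s}\,|\langle F,S^\circ\rangle|\le2\sqrt2\,\|F\|\big(\sqrt{J+sK}+\sqrt{sK}\big),
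\end{equation*}
which is the claim.
\end{IEEEproof}

\subsubsection{The trade-off in a star}

\begin{lemma}
\label{lem:star}
Consider an assisted code with distortion $d$ for the star, whose leaves may use auxiliary variables $\Omega_l$ as above. Let $R_0$ be the rate of the hub and $r$ the average rate of the leaves. Then
\begin{equation}
\sqrt r+2\ \ge\ \Big(\sqrt{1-d}-\frac1{\sqrt k}\Big)\sqrt{\frac12\log^+\frac{k}{2R_0+2}},
\label{eq:trade}
\end{equation}
where $\log^+x=\max(\log x,0)$.
\end{lemma}

\begin{IEEEproof}
We may assume $k>2R_0+2$ and $\sqrt{1-d}>1/\sqrt k$, since otherwise the claim is trivial. Here $v=k/(k+1)$ and $\E[A_l|X]=vX_l$. It follows that $S+S^\circ=k^{-1/2}\sum_lX_l/(k+1)$, whose squared norm is $n/(k+1)$. Take $F=\E[S|M_0,\dots,M_k,T]$. Then $\langle F,S\rangle=\|F\|^2\ge n(1-d)$, and so
\begin{equation}
\frac{|\langle F,S^\circ\rangle|}{\|F\|}\ge\sqrt n\Big(\sqrt{1-d}-\frac1{\sqrt k}\Big).
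\label{eq:FS}
\end{equation}

We now bound the terms of \eqref{eq:K}. In each coordinate, $A_l^+-A_l^-$ and $A_l^+$ have squared correlation $1/(2k+2)$. Hence
\begin{equation*}
I(A_l^+-A_l^-;A_l^+)=\frac n2\log\Big(1+\frac1{2k+1}\Big)\le\frac n{4k}.
\end{equation*}

Let $V_l=(M_0,(Z_j^+,Z_j^-)_{j\ne l})$, which determines $C_l$. Given $A_l^+$, the chain $V_l\to X_l\to A_l^-$ is Markov, and $(X_l,A_l^-)$ is Gaussian with squared correlation $v/(1+v)\le\frac12$ in each coordinate. Applying \eqref{eq:SDPI} after subtracting conditional means,
\begin{equation*}
2I(A_l^-;V_l|A_l^+)\le I(X_l;V_l|A_l^+)=I(A_l^-;V_l|A_l^+)+I(X_l;V_l|A_l^+,A_l^-).
\end{equation*}
The triples $(X_j,Z_j^+,Z_j^-)$ are independent over $j$, so $I(X_l;V_l|A_l^+)\le H(M_0)$ and all terms are finite. Let $\mathbf A$ be the collection of all $A_j^\pm$. The same independence gives
\begin{equation*}
I(A_l^-;C_l|A_l^+)\le I(X_l;V_l|A_l^+,A_l^-)=I(X_l;M_0|\mathbf A).
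\end{equation*}
The $X_l$ are independent given $\mathbf A$, so $\sum_lI(X_l;M_0|\mathbf A)\le H(M_0)\le nR_0$.

Lemma~\ref{lem:mix} therefore applies with $J=n(kr+\frac14)$ and $K=n(R_0+\frac12)$. Choose $s=\lfloor k/(R_0+1)\rfloor\ge1$. Then
\begin{equation*}
sK\le nk,\qquad J+sK\le nk(r+1),\qquad c_s\ge\log\frac{k}{2R_0+2}.
\end{equation*}
Combine Lemma~\ref{lem:mix} with \eqref{eq:FS}, divide by $\sqrt{nk}$, and use $\sqrt{r+1}+1\le\sqrt r+2$.
\end{IEEEproof}

In a single star, \eqref{eq:trade} leaves open the option of a hub rate of order $k$, which is comparable to the total rate of the leaves. The grid makes this option too expensive, because every point is shared by $k$ hubs. There is a new danger, namely that one hub helps with the target of another. The geometry of the grid controls this.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:grid}]
The upper bound in \eqref{eq:gridBA} follows from \eqref{eq:ach}. The $p$ targets are independent standard Gaussians, so the lower bound holds even for a centralized encoder.

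\emph{Lower bound in \eqref{eq:gridDSC}.} Take a distributed code, possibly assisted, with block length $n$ and sum-rate $R$. We may assume $R\le p\log k$. Choose a direction $a\in[k]$ whose lines have total rate at most $R/k$. Cut the grid into the $k$ slices $\{u:u_a=l\}$, $l\in[k]$. A line of direction $a$ meets each slice once. \emph{Every other line lies within a single slice.}

We regard the code as a code for the star with block length $n'=nk^{k-1}$. A coordinate of the new block is a pair consisting of a time and a line of direction $a$.
\begin{itemize}
\item The hub is formed by all lines of direction $a$. Its component $X_l$ lists their observations at the points of slice $l$, and $M_0$ lists their messages.
\item Leaf $l$ is formed by all points and lines contained in slice $l$. Its source $A_l$ lists the $A_u$ in the slice, and $\Omega_l$ lists the noises of the lines in the slice. Its message $M_l$ lists the messages of these points and lines, and is a function of $(A_l,\Omega_l)$.
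\end{itemize}
These variables have exactly the law required in Lemma~\ref{lem:star}. The target of this star lists the $S_\lambda$ of direction $a$, so it is recovered with distortion $d$. Condition \eqref{eq:hint} persists because $n'\ge n$. The rates satisfy
\begin{equation*}
R_0\le\frac{nR/k}{n'}=\frac Rp\le\log k,\qquad r\le\frac{nR}{kn'}=\frac Rp .
\end{equation*}
Now \eqref{eq:trade} gives
\begin{equation}
\sqrt{R/p}+2\ge\Big(\sqrt{1-d}-\frac1{\sqrt k}\Big)\sqrt{\frac12\log^+\frac k{2\log k+2}} .
\label{eq:gridlow}
\end{equation}
The right side is $\sqrt{\frac{1-d}2\log k}-o(1)$. Hence $R/p\ge\frac{1-d}2\log k-O(\sqrt{\log k})$.

\emph{Upper bound in \eqref{eq:gridDSC}.} Let $\delta=1/\log k$. With independent standard Gaussians $G_u$ and $G_\lambda$, use the test channels
\begin{equation*}
U_u=A_u+\sqrt\delta\,G_u,\qquad U_\lambda=\frac1{\sqrt k}\sum_{u\in\lambda}X_{\lambda,u}+\sqrt\delta\,G_\lambda .
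\end{equation*}
The variable $U_\lambda-k^{-1/2}\sum_{u\in\lambda}U_u$ equals $S_\lambda$ plus independent noise of variance $2\delta$. In particular, the variance of $U_\lambda$ given all the $U_u$ is at most $1+2\delta$. The mutual information between all observations and all test channel outputs is therefore at most
\begin{equation*}
\frac p2\log\Big(1+\frac k\delta\Big)+\frac p2\log\frac{1+2\delta}{\delta}=\frac p2\log k+O(p\log\log k).
\end{equation*}
By the Berger--Tung theorem~\cite{Berger,EK}, a distributed code attains distortion $3\delta$ at any larger sum-rate. Use such a code on a fraction $(1-d)/(1-3\delta)$ of the samples, and estimate the rest by zero. The distortion is $d$, and the sum-rate is $\frac{1-d}2p\log k+O(p\log\log k)$.

Finally, $\log\log L=(1+o(1))\log k$.
\end{IEEEproof}

\subsection{Peak rate and energy saving}
\label{sec3.4}

The busiest node often limits the lifetime of a network, so the \emph{peak rate} $\max_iR_i$ is of interest. For energy we adopt the model of~\cite{CBV}. Each message is sent at capacity over its own Gaussian channel, with one channel use per source sample. In units of the channel noise variance, the total energy per sample is
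\begin{equation}
\mathcal E=\sum_i\big(e^{2R_i}-1\big).
\label{eq:energy}
\end{equation}
Both kinds of code have one message per encoder, so they use the same number of channels. For these two measures a single star already gives a large gain.

\begin{theorem}
\label{thm:star}
Fix $d\in(0,1)$ and consider the star with $L=k+1\to\infty$ encoders. Over broadcast codes, the infimum of the peak rate is at most $\frac12\log(2/d)$, and that of the energy \eqref{eq:energy} is at most $2L/d$. Over distributed codes, the two infima are
\begin{equation*}
\Big(\frac{1-d}2+o(1)\Big)\log L\qquad\text{and}\qquad L^{2-d+o(1)} .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
The bounds for broadcast codes follow from \eqref{eq:ach}.

Suppose a distributed code has peak rate at most $\log k$, or energy at most $k^2$. In either case $R_0=O(\log k)$, so Lemma~\ref{lem:star} gives $r\ge(\frac{1-d}2-o(1))\log k$. The peak rate is at least $r$. By convexity, $\mathcal E\ge k(e^{2r}-1)\ge k^{2-d-o(1)}$.

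For the upper bounds let $\delta=1/\log k$. Each leaf quantizes $A_l$, and the hub quantizes $k^{-1/2}\sum_lX_l$, all with distortion $\delta$. Any rate above $\frac12\log((k+1)/\delta)$ suffices. The errors of the leaves are independent and can be taken centered, so the BS obtains $S$ with distortion at most $4\delta$. Do this on a fraction $(1-d)/(1-4\delta)$ of the samples. Every encoder then has rate $(\frac{1-d}2+o(1))\log k$.
\end{IEEEproof}

\section{Extension to scalar and directly observed sources}
\label{sec4}

\subsection{Scalar observations}
\label{sec4.1}

A single real number can play the role of the hub's vector if the leaves look at it on different scales. In the \emph{ladder}, the hub observes a scalar $X\sim\cN(0,1)$, and leaf $l\in[k]$ observes the scalar
\begin{equation*}
A_l=2^{l/2}X+N_l ,
\end{equation*}
where $X,N_1,\dots,N_k$ are independent standard Gaussians. The target is $S=k^{-1/2}\sum_lN_l$.

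\begin{theorem}
\label{thm:ladder}
For the ladder with $k\ge2$ and $d\in(0,1)$,
\begin{align}
\RB&\le\frac k2\log\frac1d+\frac12\log\frac{e(k+1)}d,\label{eq:ladBA}\\
\RD&\ge\frac k2\log\frac1d+\frac{(1-d)k}{40}-1 .\label{eq:ladDSC}
\end{align}
The lower bound also holds for assisted codes. In particular, for fixed $d$,
\begin{equation}
\liminf_{k\to\infty}\frac{\RD}{\RB}\ge1+\frac{1-d}{20\log(1/d)}>1 .
\label{eq:ladratio}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The procedure of Sec.~\ref{sec3.2}, with $d_1=dk/(k+1)$ and $d_2=d/(k+1)$, gives \eqref{eq:ladBA}.

Take an assisted code with sum-rate $R$, and put $\Delta=\sum_{l=0}^kI(M_l;X)$. Then
\begin{equation}
nR\ge\sum_{l=1}^kH(M_l|X)+\Delta .
\label{eq:split}
\end{equation}
We bound the two parts separately.

Let $\mathbf M=(M_0,\dots,M_k)$. Given $(X,\mathbf M)$, the $N_l$ are independent. The entropy power inequality and concavity of the logarithm give
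\begin{equation*}
h(S|X,\mathbf M)\ge\frac1k\sum_{l=1}^kh(N_l|X,M_l)=\frac n2\log(2\pi e)-\frac1k\sum_{l=1}^kH(M_l|X).
\end{equation*}
The distortion constraint and \eqref{eq:hint} give $h(S|X,\mathbf M)\le\frac n2\log(2\pi ed)+n4^{-k}$. Hence
\begin{equation}
\sum_{l=1}^kH(M_l|X)\ge\frac{nk}2\log\frac1d-\frac n4 .
\label{eq:first}
\end{equation}

To bound $\Delta$ we use Lemma~\ref{lem:mix}, with $v=1$ and $S^\circ=S$. First,
\begin{equation*}
\sum_{l=1}^kI(A_l^+-A_l^-;A_l^+)=\sum_{l=1}^k\frac n2\log\Big(1+\frac1{2^{l+1}+1}\Big)\le\frac n4 .
\end{equation*}
Next let $V$ consist of $M_0$ and all the $M_l^\pm$. These are independent given $X$, so $I(X;V)\le2\Delta$. Let $Y_t=tX+B_t$, where $B$ is a standard Brownian motion in $\R^n$ independent of everything else. Jointly with $(X,C_l)$, the pair $(A_l^+,A_l^-)$ has the same law as $2^{-l/2}(Y_{2^l},\,Y_{2^{l+1}}-Y_{2^l})$. Moreover $V\to X\to Y_{2^{l+1}}\to Y_{2^l}$ is a Markov chain, and $V$ determines $C_l$. Therefore
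\begin{equation*}
I(A_l^-;C_l|A_l^+)=I(Y_{2^{l+1}};C_l|Y_{2^l})\le I(Y_{2^{l+1}};V)-I(Y_{2^l};V).
\end{equation*}
The sum over $l$ telescopes and is at most $I(X;V)\le2\Delta$.

So Lemma~\ref{lem:mix} applies with $J=\Delta+n/4$ and $K=2J$. Take $s=1$, so that $c_s=\frac12$, and take $F=\E[S|\mathbf M,T]$. Since $\langle F,S\rangle=\|F\|^2\ge n(1-d)$, we get
\begin{equation*}
\tfrac12\sqrt{nk(1-d)}\le(\sqrt3+\sqrt2)\sqrt{\Delta+n/4}.
\end{equation*}
As $4(\sqrt3+\sqrt2)^2<40$, this gives $\Delta\ge nk(1-d)/40-n/4$. Together with \eqref{eq:split} and \eqref{eq:first}, it proves \eqref{eq:ladDSC}.
\end{IEEEproof}

\subsection{Reproducing observed sources}
\label{sec4.2}

In~\cite{CBV,WTV} the BS reproduces what the encoders see. Call a problem \emph{direct} if each target is, up to scaling, the observation of a scalar encoder. The other encoders are helpers, with no distortion constraint on their sources.

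The grid and the ladder can be made direct by adding many noisy observers of each target. Put $\bar R=p\log k$ for the grid and $\bar R=k(1+\log(1/d))$ for the ladder. Let
\begin{equation*}
\varepsilon=4^{-k},\qquad\sigma^2=\bar R/\varepsilon,\qquad q=\lceil2\bar R^2/\varepsilon^3\rceil .
\end{equation*}
For each target $S_j$ add $q$ scalar encoders that observe
\begin{equation*}
Y_{j,i}=S_j+\sigma G_{j,i},\qquad i\in[q],
\end{equation*}
where the $G_{j,i}$ are new independent standard Gaussians. In the \emph{direct version}, the only requirement is to reproduce every $Y_{j,i}$ with mean squared error at most $\sigma^2+d$.

\begin{theorem}
\label{thm:direct}
Fix $d\in(0,1)$ and let $k\to\infty$. For the direct version of the grid, with $L$ its total number of encoders,
\begin{equation*}
\frac{\RD}{\RB}\ge\Big(\frac{1-d}{2\log(2/d)}-o(1)\Big)\log\log L .
\end{equation*}
For the direct version of the ladder, in which every observation is scalar, \eqref{eq:ladratio} holds.
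\end{theorem}

\begin{IEEEproof}
A broadcast code for the original problem also solves the direct version: the new encoders stay silent, and the BS outputs $\hat Y_{j,i}=\hat S_j$. So the upper bounds on $\RB$ remain valid.

Now take a distributed code for the direct version with sum-rate $R\le\bar R$. Let $\Pi$ be the list of all messages, and $T$ the list of the messages $M_{j,i}$ of the new encoders. The $M_{j,i}$ are independent given the original observations. By \eqref{eq:SDPI},
\begin{equation*}
I(T;\text{original observations})\le\sum_{j,i}I(M_{j,i};S_j)\le\frac{n\bar R}{1+\sigma^2}\le n\varepsilon .
\end{equation*}
Thus $T$ is a hint in the sense of \eqref{eq:hint}.

Fix $j$. The $G_{j,i}$ are independent, so $\sum_iI(G_{j,i};\Pi)\le n\bar R$. By \eqref{eq:T}, some $i$ satisfies
\begin{equation*}
\sigma^2\|\E[G_{j,i}|\Pi]\|^2\le2\sigma^2n\bar R/q\le n\varepsilon^2 .
\end{equation*}
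The distortion constraint gives $\|\E[Y_{j,i}|\Pi]\|^2\ge n(1-d)$. Hence $\|\E[S_j|\Pi]\|\ge\sqrt n(\sqrt{1-d}-\varepsilon)$, and the BS can estimate $S_j$ with distortion at most $d+2\varepsilon$.

The original encoders, together with $T$, therefore form an assisted code with distortion $d+2\varepsilon$ and sum-rate at most $R$. The bounds \eqref{eq:gridlow} and \eqref{eq:ladDSC} hold for such codes, with $d+2\varepsilon$ in place of $d$, once $k$ is large enough that $d+2\varepsilon<1$. This substitution does not change their leading terms. Codes with $R>\bar R$ exceed those leading terms anyway. Finally, the direct grid has $L=(2+q)p$, so $\log L=\Theta(k\log k)$ and $\log\log L=(1+o(1))\log k$.
\end{IEEEproof}

\section{Conclusions}
\label{sec5}

In quadratic Gaussian source coding with vector observations, no constant factor bounds the value of overhearing. On the grid, two stages of standard coding need a bounded rate per encoder, while the best code for isolated encoders needs an average rate that grows without limit. On the star, the same mechanism gives a polynomial saving in the energy model of~\cite{CBV}. With many scalar encoders, overhearing can still save a constant fraction of the sum-rate.

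Three questions are not settled here. The first is whether the sum-rate ratio is unbounded when all observations are scalar. The second is whether it can grow faster than $\log\log L$. The third is whether overhearing lowers the sum-rate for reproducing as few as three scalar Gaussian sources.

\end{document}
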